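\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\rate}{rate}

\title{A Single-Scale Proof of Online Consistency\\ for the Nearest Neighbor Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is \emph{online consistent} if the fraction of rounds on which it errs tends to zero. \citet{DS24} proved that, in an upper doubling space, the nearest neighbor rule is online consistent for every measurable label function and every uniformly dominated process. Their proof tracks the instances at all scales through a growing cover tree. We give a short proof of the same theorem that examines one deterministic scale, of order $n^{-1/d}$, at time $n$. It relies only on the regularity of Borel measures and the law of large numbers for martingales. The method also recovers their quantitative bound on the influence of rare instances.
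\end{abstract}

\section{Introduction}

Consider a learner that must classify instances $\XX = (X_n)_{n \geq 0}$ as they arrive, and that is told the true label $\eta(X_n)$ after each guess. The instances lie in a separable metric space $(\Xcal,\rho)$ carrying a finite Borel measure $\nu$. The label function $\eta : \Xcal \to \Ycal$ is measurable, with finitely or countably many classes.\footnote{\citet{DS24} leave $\Ycal$ unspecified. We use only that the classes are measurable and that countably many of them cover $\nu$-almost all of $\Xcal$. Without the latter property no such theorem can hold: a positive fraction of i.i.d.\ draws from $\nu/\nu(\Xcal)$ would fall in classes of mass zero, and almost surely each of these draws would carry a new label.} The \emph{nearest neighbor rule} \citep{FH51} guesses the label of a closest past instance,
\[\tilde X_n \in \operatorname*{arg\,min}_{x \in \{X_0,\ldots,X_{n-1}\}} \rho(X_n, x),\]
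with ties broken arbitrarily. It is \textbf{online consistent} on $(\XX,\eta)$ if:
\[\lim_{N\to\infty}\, \frac1N \sum_{n=1}^N \ind\big\{\eta(X_n) \ne \eta(\tilde X_n)\big\} = 0 \qquad \text{a.s.}\]

An unconstrained adversary can force a mistake in every round, even when $\eta$ is a threshold on the line. The main theorem of \citet{DS24} says that two conditions restore consistency for all $\eta$. The process should be \emph{uniformly dominated}: given the past, it is unlikely to land in a set of small mass. And the space should be \emph{upper doubling}: it has doubling dimension $d$, and balls of radius $r$ have mass $O(r^d)$.

Their proof, the only one we know of, has four parts. It establishes consistency for functions with negligible boundary. It shows that these functions are dense, using Lebesgue differentiation and Vitali covering theorems for non-doubling measures. It confines the instances and their neighbors to a bounded region. Finally, it bounds how often a nearest neighbor comes from the small set where the approximation fails. This last part is the hardest: it builds a cover tree on the instances in that set, truncates the tree adaptively, and bounds the mass of the tails by an induction over generations. The proof below needs none of these constructions.

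\subsection{Main results}

\paragraph{Universal consistency} We reprove the theorem under its original hypotheses (Theorem~\ref{thm:main}). The whole idea is visible on $[0,1]$ with Lebesgue measure. After discarding a set of small mass, the classes are a positive distance apart. Call the instances in the discarded set \emph{bad}, and suppose that they make up a $\gamma$-fraction of the first $n$. Now look at the scale $r = 1/(\delta n)$. For large $n$, a mistake on a good instance requires that its nearest neighbor either is at least $r$ away, or is a bad instance closer than $r$.
\begin{itemize}
\item[-] Instances of the first kind are pairwise $r$-separated, so there are at most $\delta n + 1$ of them.
\item[-] Instances of the second kind land in a region of length at most $\gamma n \cdot 2r = 2\gamma/\delta$.
\end{itemize}
The scale does not depend on the discarded set. So we may fix $\delta$ first and then make $\gamma$ much smaller than $\delta$, which makes both kinds of mistake rare. In general the scale is of order $n^{-1/d}$. The cancellation survives because the packing numbers and the masses of balls are governed by the same exponent $d$.

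\paragraph{Influence of rare instances} On the way to their theorem, Dasgupta and So bound how often a sparse subsequence of $\XX$ can supply the nearest neighbor. Our proof bypasses this result. Since it is of separate interest, we show that it follows from the same argument with one more case (Theorem~\ref{thm:influence}).

\paragraph{Notation} Balls $B(x,r)$ are open, $\lg$ is the binary logarithm, and $\Fcal_n = \sigma(X_0,\ldots,X_n)$. We write $D_n = \rho(X_n,\tilde X_n)$ for the nearest neighbor distance. For a sequence of events $(E_n)_n$, let:
\[\rate(E_n) = \limsup_{N\to\infty}\, \frac1N \sum_{n=1}^N \ind\{E_n\}.\]
This quantity is subadditive under finite unions, and it is unaffected by any finite number of rounds.

\section{Uniformly dominated processes}\label{sec:processes}

We begin with the constraint that \citet{DS24} place on the adversary.

\begin{definition}[Uniform domination]\label{def:domination}
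The process $\XX$ is \emph{uniformly dominated} by $\nu$ if there is a positive function $\epsilon(\delta)$, tending to zero as $\delta \downarrow 0$, such that for all $n \geq 1$ and all Borel sets $A$:
\[\nu(A) < \delta \quad\Longrightarrow\quad \Pr(X_n \in A \mid \Fcal_{n-1}) \leq \epsilon(\delta) \quad \text{a.s.}\]
\end{definition}

Such a process seldom visits small regions, even regions that are built from its own past. This is the only probabilistic fact we need. Its proof, like those of the other two lemmas, is in the appendix.

\begin{lemma}[Small regions are seldom hit]\label{lem:hit}
Let $\XX$ be uniformly dominated. Let each $A_n$ be either a deterministic Borel set or a union $\bigcup_{m \in S_n} B(X_m, r_n)$, where $r_n > 0$ is deterministic and $S_n \subset \{0,\ldots,n-1\}$ is $\Fcal_{n-1}$-measurable. If $\limsup_n \nu(A_n) < \delta$ almost surely, then:
\[\rate(X_n \in A_n) \leq \epsilon(\delta) \qquad \text{a.s.}\]
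\end{lemma}

\section{Universal consistency from a single scale}\label{sec:main}

\begin{definition}[Upper doubling]
The space $(\Xcal,\rho)$ is \emph{$d$-doubling} if each ball is covered by at most $2^d$ balls of half its radius. It is \emph{upper doubling} with the measure $\nu$ if, in addition, there is $c > 0$ such that $\nu(B(x,r)) \leq c r^d$ for all $x \in \Xcal$ and $r > 0$.
\end{definition}

A $0$-doubling space is a single point, on which no mistake is possible, so we take $d > 0$.

\begin{theorem}[Universal consistency; {\citealp[Theorem 12]{DS24}}]\label{thm:main}
Suppose that $(\Xcal,\rho,\nu)$ is upper doubling and that $\XX$ is uniformly dominated by $\nu$. Then the nearest neighbor rule is online consistent on $(\XX,\eta)$ for every measurable label function $\eta$.
\end{theorem}

We use two standard facts. The first is a form of Lusin's theorem, valid in any metric space with a finite Borel measure. The second is the pigeonhole principle.

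\begin{lemma}[Separating the classes]\label{lem:separate}
For every $\beta > 0$, there are a Borel set $F$ with $\nu(\Xcal \setminus F) < \beta$ and a number $s > 0$ such that any two points of $F$ at distance less than $s$ have the same label.
\end{lemma}

\begin{lemma}[Distant neighbors are few]\label{lem:pack}
Let $U$ be a ball of radius $R$ in a $d$-doubling space, and let $0 < r \leq R$. In any sequence of instances, at most $(4R/r)^d$ times $n$ satisfy both $X_n \in U$ and $D_n \geq r$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta > 0$. We first choose the scale. As $\nu$ is finite, some ball $U$, of radius $R$, has $\nu(\Xcal\setminus U) < \delta$. Let $C = (4R)^d$, and define $r_n \downarrow 0$ by:
\[C r_n^{-d} = \delta n.\]
Every ball of radius $r_n$ then has mass at most $K/n$, where $K = cC/\delta$.

Next we choose what to discard. Take $0 < \beta \leq \delta$ with $K\epsilon(\beta) < \delta$, and let $F$ and $s$ be given by Lemma~\ref{lem:separate}. Let $S_n = \{m < n : X_m \notin F\}$ index the bad instances, and put:
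\[A_n = \bigcup_{m \in S_n} B(X_m, r_n).\]
By a union bound, and by Lemma~\ref{lem:hit} applied to the fixed set $\Xcal \setminus F$,
\begin{equation}\label{eqn:mass}
\limsup_{n\to\infty}\, \nu(A_n) \leq K \limsup_{n\to\infty} \frac{|S_n|}{n} \leq K\epsilon(\beta) < \delta \qquad \text{a.s.}
\end{equation}

Once $r_n \leq s$, a mistake at time $n$ requires one of the following:
\[\text{(a) } X_n \notin U \cap F, \qquad\quad \text{(b) } X_n \in U \text{ and } D_n \geq r_n, \qquad\quad \text{(c) } X_n \in A_n.\]
Indeed, if (a) and (b) fail, then $X_n \in F$ and $\rho(X_n,\tilde X_n) < r_n \leq s$. If (c) also fails, then $\tilde X_n \in F$, and so the two labels agree.

By Lemma~\ref{lem:hit} and \eqref{eqn:mass}, almost surely (a) has rate at most $\epsilon(2\delta)$ and (c) has rate at most $\epsilon(\delta)$. Whenever (b) holds at a time $n \leq N$, we have $X_n \in U$ and $D_n \geq r_N$. For large $N$, Lemma~\ref{lem:pack} allows at most $C r_N^{-d} = \delta N$ such times. Therefore:
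\[\rate\big(\eta(X_n) \ne \eta(\tilde X_n)\big) \leq \epsilon(2\delta) + \delta + \epsilon(\delta) \qquad \text{a.s.}\]
Let $\delta$ tend to zero along a sequence.
\end{proof}

\paragraph{Beyond doubling spaces} The doubling property served only to produce the constant $C$. The proof therefore works whenever $\nu(B(x,r)) \leq cr^d$ and each ball $U$ has its own constant $C$ such that, for all small $r$, its $r$-separated subsets have at most $Cr^{-d}$ points. This is a strictly weaker hypothesis. For example, in $\ell_2$ with basis $e_0,e_1,\ldots$, take the segment from $0$ to $e_0$ with its length measure, and add the points $2^{-k}e_i$ for $1 \leq i \leq k < \infty$. The hypothesis holds with $d = 1$, but the space contains arbitrarily large equidistant sets and so is not doubling.

\section{Long-term influence of rare instances}

Above, we were free to make the bad instances so rare that the packing bound and the mass bound applied at a common scale. If their frequency $\gamma$ is prescribed and we want a bound linear in $\gamma$, then a gap of $O(\log\frac1\delta)$ dyadic scales opens between the two. Each of these scales costs only a constant per instance, which gives the long-term influence bound of \citet[Theorem 17]{DS24}.

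\begin{theorem}[Influence bound]\label{thm:influence}
For every bounded upper doubling space there are $c_1,c_2 > 0$ with the following property. Let $\XX$ be uniformly dominated, let $I_m \in \{0,1\}$ be $\Fcal_m$-measurable, and put $S_n = \{m < n : I_m = 1\}$. Suppose that $\gamma > 0$ and $\limsup_n |S_n|/n \leq \gamma$ almost surely. Then, for $0 < \delta \leq 1$:
\[\rate\big(\tilde X_n \in \{X_m : m \in S_n\}\big) < \gamma\Big(c_1 + c_2 \lg\frac1\delta\Big) + \epsilon(\delta) \qquad \text{a.s.}\]
\end{theorem}

In particular, let $\nu(A) < \delta_0$ and $I_m = \ind\{X_m \in A\}$. Lemma~\ref{lem:hit} permits $\gamma = \epsilon(\delta_0)$, and the left side becomes $\rate(\tilde X_n \in A)$. This is the ergodic continuity of nearest neighbor processes \citep[Theorem 14]{DS24}.

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
The space is a ball of some radius $R$, and we may assume that $c \geq 1$. Set:
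\[r_n = (\gamma n)^{-1/d}, \qquad J = 1 + \Big\lfloor \frac1d \lg \frac c\delta \Big\rfloor, \qquad A_n = \bigcup_{m \in S_n} B(X_m, 2^{-J} r_n).\]
Then $\nu(A_n) \leq c\,2^{-Jd}|S_n|/(\gamma n)$, so that $\limsup_n \nu(A_n) \leq c\,2^{-Jd} < \delta$ almost surely. Take $N$ with $r_N \leq R$, and sort the times $n \leq N$ at which $\tilde X_n \in \{X_m : m \in S_n\}$ by the size of $D_n$.
\begin{itemize}
\item[(a)] $D_n \geq r_N$. By Lemma~\ref{lem:pack}, there are at most $(4R)^d \gamma N$ such times.
\item[(b)] $r \leq D_n < 2r$, where $r = 2^{-j}r_N$ for some $1 \leq j \leq J$. Then $X_n \in B(X_m, 2r)$ for some $m \in S_N$. Lemma~\ref{lem:pack} allows at most $8^d$ times for each pair $(j,m)$, hence at most $8^d J|S_N|$ in all.
\item[(c)] $D_n < 2^{-J} r_N$. Since $r_N \leq r_n$, this forces $X_n \in A_n$, an event of rate at most $\epsilon(\delta)$ by Lemma~\ref{lem:hit}.
\end{itemize}
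The total rate is almost surely at most $\gamma\big((4R)^d + 8^d J\big) + \epsilon(\delta)$. So it suffices to take $c_1 = (4R)^d + 8^d\big(2 + \frac1d \lg c\big)$ and $c_2 = 8^d/d$.
\end{proof}

\section{Related work}

\paragraph{Nearest neighbor rule} Theorems~\ref{thm:main} and~\ref{thm:influence} are due to \citet{DS24}. So is the strategy of controlling distant neighbors by packing and close neighbors by mass, and Lemmas~\ref{lem:hit} and~\ref{lem:pack} are versions of their Lemmas 5 and 20. In their argument, the threshold between distant and close is specific to each bad instance and evolves with the cover tree. Our contribution is the observation that one deterministic threshold, fixed before the bad set is chosen, serves all instances at once. Covering arguments for the nearest neighbor distances of an arbitrary sequence go back to \citet{KP95}. In the i.i.d.\ setting of \citet{CH67}, the plan of approximating the target by a regular function and then showing that neighbors do not amplify the error is due to \citet{S77}. See \citet{GPWW26} for a recent treatment of that plan in metric spaces.

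\paragraph{Non-worst-case online learning} Uniform domination generalizes the smoothed adversaries of \citet{HRS20}. \citet{DS23} used it to prove consistency of the nearest neighbor rule under a condition on the class boundaries, and \citet{BSD25} used it to study the $k_n$-nearest neighbor rule with noisy labels. \citet{B22} showed that the nearest neighbor rule can fail on $[0,1]$ for a process on which universal learning is possible, because a few bad instances are reused too often. His remedy is to cap the number of times an instance may serve as a neighbor. Inequality~\eqref{eqn:mass} explains why no cap is needed under uniform domination.

\appendix

\section{Proofs for Section~\ref{sec:processes}}

We use the martingale law of large numbers: if $(Z_n)_n$ is a martingale difference sequence with $|Z_n| \leq 1$, then $\frac1N\sum_{n=1}^N Z_n \to 0$ almost surely \citep[Section 4.4]{Dur19}.

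\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Let $p_n = \Pr(X_n \in A_n \mid \Fcal_{n-1})$. We claim that $p_n \leq \epsilon(\delta)$ almost surely on the event $\{\nu(A_n) < \delta\}$, and hence for all large $n$. The lemma follows by taking $Z_n = \ind\{X_n \in A_n\} - p_n$.

The claim needs checking only because Definition~\ref{def:domination} speaks of fixed sets. If a random set takes finitely many values, each on an event in $\Fcal_{n-1}$, we apply the definition to each value. A union of balls $A_n$ is an increasing limit of such sets. Namely, fix a dense sequence $(q_i)_i$, and let $A_n^j$ be the union of the balls $B(q_i,1/\ell)$ with $i,\ell \leq j$ that satisfy $\rho(q_i,X_m) + 1/\ell \leq r_n$ for some $m \in S_n$. Then $A_n^j \uparrow A_n$ as $j \to \infty$, and conditional monotone convergence gives the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

We use the regularity of a finite Borel measure on a metric space: the mass of a Borel set is the supremum of the masses of its closed subsets \citep[Theorem 1.1]{Bil99}.

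\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Finitely many classes cover all but a set of mass less than $\beta$. By regularity, they have closed subsets $F_1,\ldots,F_k$, one in each class, that still do so. These sets are closed and disjoint, so as $s \downarrow 0$ the closed sets
\[F(s) = \bigcup_{i=1}^k \Big\{x \in F_i : \rho(x,z) \geq s \text{ for all } z \in \textstyle\bigcup_{j \ne i} F_j\Big\}\]
increase to $F_1 \cup \dots \cup F_k$. By continuity of measure, $F = F(s)$ works for some $s > 0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Choose the integer $j$ with $2R/r \leq 2^j < 4R/r$. Applying the doubling property $j$ times covers $U$ by at most $(4R/r)^d$ balls of radius at most $r/2$. Only the first instance to land in one of these balls can have $D_n \geq r$, since every later one is at distance less than $r$ from it.
\end{proof}

\end{document}
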